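# Doubling the Bit-Width by Rotation: The Optimal Value of the Lower Level Problem in RoSTE

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating a weight matrix before rounding is a standard way to remove outliers in large language models (LLMs). RoSTE formulates the choice of rotation as a minimization of the rounding error over the orthogonal group, and approximates the minimizer by the identity or a random Walsh-Hadamard matrix. We ask what the minimum is. For any $d\times m$ matrix with a small Gaussian perturbation, we show that the optimal rotation makes $b$-bit rounding as accurate as $\gamma b$-bit rounding, where $\gamma=2m/(2m-d+1)$ for $m\ge d-1$ and $\gamma=2$ otherwise. The loss is polynomial in $b$ and only polylogarithmic in the dimensions, and $\gamma$ is optimal for every shape. The bit-width of a large square matrix thus essentially doubles, while signed Hadamard matrices attain only exponent one. For sufficiently tall matrices whose smallest singular value is bounded below, we attain the doubling in polynomial time and without any perturbation.

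## 1. Introduction

Low-bit quantization reduces the memory and latency of LLM inference. Its accuracy suffers from outliers, since a few large entries set the grid spacing for all the others. Orthogonal rotations spread these entries out without changing the full-precision model, and they are now common in quantization pipelines (Chee et al., 2023; Tseng et al., 2024; Ashkboos et al., 2024).

Wei et al. (2025) made the rotation part of fine-tuning. Their algorithm, RoSTE, is derived from a bilevel problem whose lower level minimizes the *realized* rounding error over all orthogonal matrices. They replace this minimization by a choice between the identity and a random Walsh-Hadamard matrix, supported by an upper bound on the Hadamard error. The optimum being approximated is not evaluated. This leads to our question: **what is the optimal value of the lower level problem?**

Outlier removal alone leaves an error of order $2^{-b}$ per entry. However, a rotation has $d(d-1)/2$ free parameters, and these can also move entries toward grid points. Counting parameters suggests an exponent for the resulting error. We prove that the count is right until it predicts a doubling of the bit-width. Beyond that point it fails, because integer vectors have integer inner products. Our contributions are as follows.

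- We give a polynomial-time algorithm for tall matrices. When $d\ge km$, it multiplies the effective bit-width by $2-2^{1-k}$. It needs only bounds on the column norms and the smallest singular value.
- We determine the optimal exponent for every shape. The upper bound is non-asymptotic, holds for all entries at once, and allows arbitrary outliers. It loses only $O(\log b+\log\log(md))$ bits at a fixed perturbation size.
- We show that the Hadamard search space is exponentially suboptimal in $b$ when $m=O(d)$, and nearly optimal when $m\ge bd$. We also extend the gain to per-channel dynamic scales.

The results are theoretical, and we report no experiments.

### 1.1 Related Works

Random rotations with incoherence guarantees were developed by Chee et al. (2023) and Tseng et al. (2024). SpinQuant (Liu et al., 2024) and OptRot (2025) learn the rotation, and Gong & Lazebnik (2011) minimized a binary rounding error over rotations by alternating updates. Sao et al. (2026) characterized the best transform for *dithered* quantization of a matrix product. The error guarantees that we know in this line scale as $2^{-b}$. Dithering removes the effect studied here, since it makes the error independent of the position within a grid cell.

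The closest idea is due to He et al. (2024), who recover the storage of $d(d-1)/2$ numbers from a rotational symmetry by bits-back coding. Their method changes the storage format. We keep the integer format and nearest rounding, so we must prove that a grid point lies near the orbit of the weights.

Such questions belong to Diophantine approximation. Ghosh et al. (2020) and Jana & Kamber (2024) used spectral methods to study optimal exponents for other approximation problems in fixed dimension. To control the dependence on dimension, we instead use the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2024).

## 2. Preliminary

This section fixes the objective and recalls the facts about lattices that we use.

### 2.1 Uniform Quantization with Rotation

Let $d\ge2$, $m\ge1$ and $b\ge2$. We write
$$L=2^{b-1}-1,\quad N=\max\{m,d\},\quad t=2\sqrt{\log(bN)},\quad \ell=b+\log N .$$
The letters $c,C$ denote positive absolute constants.

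The *static* quantizer $Q_s$ maps each entry to the nearest point of $s\{-L-1,\dots,L\}$. The *dynamic* quantizer $Q_{\rm dyn}$ applies $Q_s$ to each column $x$ with $s=\|x\|_\infty/L$. The latter is the symmetric quantizer in Proposition 4.4 of Wei et al. (2025). For $W\in\mathbb R^{d\times m}$ and $R\in O(d)$, the normalized lower level objective is
$$\mathcal E_Q(W,R)=\frac{\|Q(R^\top W)-R^\top W\|_F}{\sqrt{md}} .$$
The columns of $W$ are all the vectors that share the rotation.

If $x$ is standard Gaussian, or is $\sqrt n$ times a coordinate of a uniform unit vector in $\mathbb R^n$, then
$$\mathbb P(|x|>y)\le 2e^{-y^2/2}. \tag{1}$$

### 2.2 Gaussian Mass of Lattices

For a lattice $\Lambda$, let $\det\Lambda$ be its covolume in its span, with $\det\{0\}=1$. Let $\Lambda^*$ be its dual and $\rho(\Lambda)=\sum_{x\in\Lambda}e^{-\pi\|x\|^2}$.

A sublattice $M$ is *primitive* if $M=\Lambda\cap\operatorname{span}M$. In that case $\Lambda/M$ denotes the projection of $\Lambda$ onto $M^\perp$. The following facts are standard:
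$$\det\Lambda=\det M\,\det(\Lambda/M),\quad \rho(\Lambda)=\frac{\rho(\Lambda^*)}{\det\Lambda},\quad \rho(\Lambda)\le\rho(M)\rho(\Lambda/M). \tag{2}$$

**Theorem 2.1** (Regev & Stephens-Davidowitz, 2024). *If $\Lambda$ has rank $n$ and all its sublattices have determinant at least one, then $\rho(u\Lambda)\le3/2$ for $u\ge10(\log n+2)$.*

## 3. Proposed Algorithm: Gram Residual Rounding

Two $d\times m$ matrices differ by a rotation exactly when they have the same Gram matrix. We therefore seek a bounded integer matrix $Z$ with $s^2Z^\top Z\approx W^\top W$, and recover the rotation afterwards.

Gram matrices add when blocks of rows are stacked, so each block can correct the residual left by earlier blocks. We make every block undershoot slightly, which keeps the residual positive definite. This is a matrix version of the greedy approximation of a number by sums of squares (Bambah & Chowla, 1947). Below, $C_0$ is a sufficiently large absolute constant.

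> **Algorithm 1: Gram Residual Rounding**
>
> **Input:** $W$, scale $s$, parameter $\sigma$, number of stages $k\le d/m$.
>
> 1. Set $n=\lfloor d/k\rfloor$, $A_0=W^\top W/s^2$ and $\varepsilon_0=C_0s/\sigma$.
> 2. For $i=0,\dots,k-1$, as long as $\varepsilon_i\le1/3$:
>    - Draw a uniform $n\times m$ matrix $U$ with orthonormal columns, and set $Y=(1-2\varepsilon_i)UA_i^{1/2}$.
>    - Obtain $Z_i$ by rounding the entries of $Y$ to adjacent integers, independently and without bias.
>    - Repeat these two steps until $\|Z_i\|_{\max}\le L$ and $\|Z_i-Y\|_{\rm op}\le C_0\sqrt d$.
>    - Set $A_{i+1}=A_i-Z_i^\top Z_i$ and $\varepsilon_{i+1}=\sqrt{\varepsilon_i}$.
> 3. Stack the $Z_i$ and append zero rows to form $Z\in\mathbb Z^{d\times m}$.
>
> **Output:** a minimizer $R\in O(d)$ of $\|R^\top W-sZ\|_F$, computed by one SVD.

**Theorem 3.1.** *Let $1\le k\le d/m$. Suppose the columns of $W$ have norm at most $\sqrt d$, and $W^\top W\succeq\sigma^2dI$ with $\sigma>0$. With $s=6t\sqrt k/L$, Algorithm 1 uses at most two draws per stage in expectation, and its output satisfies*
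$$\mathcal E_{Q_s}(W,R)\le 9\cdot6^k\,(C_0s/\sigma)^{2-2^{1-k}} .$$
*For $k=\lceil\log_2b\rceil+1$, the right side is at most $C\ell^5\sigma^{-2}2^{-2b}$.*

The proof is in Appendix A. The exponent is already $3/2$ at $d=2m$ and $7/4$ at $d=3m$. Square and wide matrices have no spare rows, and they require a different argument.

## 4. Theoretical Insights on Optimal Rotations

This section determines the optimal exponent for all shapes. Some non-degeneracy is necessary. If two columns are at distance $s/2$, their images under $Q_s$ coincide or are at distance at least $s$. The Frobenius error is then at least $s/4$ for every rotation. We exclude such cases by a perturbation.

**Assumption 4.1** (Smoothed Weights). $W=W_0+\sigma G$, where $W_0$ is any fixed matrix with column norms at most $\sqrt d$, $\sigma\in(0,1]$, and $G$ has independent standard Gaussian entries.

The matrix $W_0$ may have low rank, and a column may have all its energy in one entry. Define
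$$\tau=\min\Big\{\frac12,\frac{d-1}{2m}\Big\},\qquad \gamma=\frac1{1-\tau}\in(1,2].$$

**Theorem 4.2.** *Under Assumption 4.1 and with $s=6t/L$, with probability at least $1-1/(bN)$ there is $R\in O(d)$ such that*
$$\|Q_s(R^\top W)-R^\top W\|_{\max}\le C\ell^{12}\sigma^{1-\gamma}\,2^{-\gamma b}.$$

The proof is in Appendix B. It bounds the variance of a weighted volume of good rotations by the Gaussian mass of a random lattice of rank $2d$. Theorem 2.1 traces any large mass to one dense sublattice. That sublattice satisfies exact quadratic equations, so we can count the candidates.

**Optimality.** The next result shows that $\gamma$ cannot be improved, and that small families of rotations gain nothing in the exponent.

**Proposition 4.3.** *Under Assumption 4.1, fix $s>0$ and let $Q=Q_s$.*

- *(a) For any fixed family $\mathcal R$ of at most $4^{md}$ rotations, $\min_{R\in\mathcal R}\mathcal E_Q\ge c\sigma2^{-b}$ with probability at least $1-2e^{-md}$.*
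- *(b) If $m\ge d-1$, then $\inf_{R\in O(d)}\mathcal E_Q\ge(c\sigma2^{-b})^\gamma$ with the same probability.*
- *(c) For every shape and $s\le1$, $\inf_{R\in O(d)}\mathcal E_Q\ge c\sigma^2s^2/(bN)^3$ with probability at least $1-2/b$.*

*For $d\ge5$, (a) and (b) also hold with arbitrary data-dependent scales and shifts for each column. The bounds become $(c\sigma2^{-b})^{1/(1-2/d)}$ and $(c\sigma2^{-b})^{1/(1-\tau-2/d)}$.*

The proof is in Appendix C. The upper and lower bounds match up to a polynomial in $\ell/\sigma$ when $m\ge d-1$. For taller matrices the exponent still matches, but the gap includes a polynomial in $d$.

Part (a) covers the identity together with all $2^d$ signed Walsh-Hadamard matrices. For a square matrix, their best error exceeds the optimum by a factor $2^{b(d-1)/(d+1)}$, up to a polynomial in $\ell/\sigma$. In contrast, $m\ge bd$ implies $\gamma b\le b+1$. In that regime (b) shows that the random Hadamard error $O(t2^{-b})$ is within a factor $O(t/\sigma^2)$ of optimal, which supports the choice made in RoSTE.

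**Dynamic Scales.** With $Q_{\rm dyn}$, the grid moves as the rotation changes. We handle this by reserving a few coordinates that fix the maximum of every column.

**Theorem 4.4.** *Under Assumption 4.1 with $m\ge d$, with probability at least $1-2/(bN)$ there is $R\in O(d)$ such that*
$$\mathcal E_{Q_{\rm dyn}}(W,R)\le\frac{C\ell^{12}}{\sigma}\Big(2^{-\gamma b}+\frac{\sqrt m}{d}\,2^{-b}\Big).$$

The proof is in Appendix D. For a square matrix with $2^b\le\sqrt d$, the first term dominates, and the bound matches Proposition 4.3 up to a polynomial in $\ell/\sigma$.

**Remark 4.5.** These rotations are dense and carry information about $W$. They cost no storage only when they can be merged into the model, and then $m$ must count every quantized vector that they affect. Aligning calibration activations gives no guarantee for fresh activations. We have not optimized the powers of $\ell$, and the bounds make no numerical claim at $b=4$.

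## 5. Conclusion

We determined the error exponent of the lower level problem in RoSTE. An optimal rotation converts its degrees of freedom into precision until the bit-width has doubled, and integrality then prevents further gains in the exponent. For sufficiently tall matrices, the doubling is attainable in polynomial time. We leave open whether an efficient algorithm can exceed exponent one for square matrices with only polylogarithmic loss in the dimension.

## A. Proof of Theorem 3.1

*Proof.* Put $K=C_0\sqrt d$. We show inductively that $(K/\varepsilon_i)^2I\preceq A_i\preceq A_0$. This holds for $i=0$.

The columns of $A_i^{1/2}$ have norm at most $\sqrt d/s$, and $n\ge\max\{m,d/(2k)\}$. By (1), with probability at least $3/4$ we have $\|Y\|_{\max}\le3t\sqrt{2k}/s\le L$, and hence $\|Z_i\|_{\max}\le L$.

Given $Y$, the matrix $Z_i-Y$ has independent centered entries bounded by one. Its operator norm is therefore at most $C(\sqrt n+\sqrt m)\le K$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). So a draw is accepted with probability at least $1/2$.

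For an accepted draw,
$$Z_iA_i^{-1/2}=(1-2\varepsilon_i)U+(Z_i-Y)A_i^{-1/2}$$
has singular values in $[1-3\varepsilon_i,1-\varepsilon_i]$. It follows that
$$\varepsilon_iA_i\preceq A_{i+1}\preceq6\varepsilon_iA_i .$$
Together with $A_{i+1}\preceq A_i$ and $\varepsilon_{i+1}^2=\varepsilon_i$, this completes the induction.

Suppose $j$ stages are run. Then $\prod_{i<j}\varepsilon_i=(\varepsilon_0/\varepsilon_j)^2$. This product equals $\varepsilon_0^{2-2^{1-k}}$ if $j=k$, and is at most $\min\{1,9\varepsilon_0^2\}$ otherwise. Hence
$$0\preceq A_0-Z^\top Z=A_j\preceq\delta A_0,\qquad \delta=9\cdot6^k\varepsilon_0^{2-2^{1-k}} .$$
Thus $ZA_0^{-1/2}$ is within $\delta$ in operator norm of a matrix $V$ with orthonormal columns. Some rotation satisfies $R^\top W=sVA_0^{1/2}$, since the two sides have the same Gram matrix. For this rotation,
$$\|R^\top W-sZ\|_F\le\delta\|W\|_F\le\delta\sqrt{md}.$$
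The output rotation does at least as well, and $Q_s$ returns a nearest representable matrix. The last claim follows from $2^{1-k}\le1/b$ and $6^k\le36b^3$. $\square$

## B. Proof of Theorem 4.2

We prove a statement in grid units, which Appendix D also uses.

**Proposition B.1.** *Let $Y=Y_0+\lambda G/\sqrt{2\pi}$, where $0<\lambda\le2^b$ and the columns of the fixed matrix $Y_0$ have norm at most $\kappa\sqrt d$. With probability at least $1-1/(bN)$, there is $R\in O(d)$ for which every entry of $R^\top Y$ has magnitude at most $(3\kappa+\lambda)t$ and is within $C\ell^{11}\lambda^{1-\gamma}$ of an integer.*

To deduce Theorem 4.2, take $Y=W/s$, $\kappa=1/s$ and $\lambda=\sqrt{2\pi}\sigma/s$. Then $(3\kappa+\lambda)t\le L$, so nothing is clipped. Each error is at most $C\ell^{11}\sigma^{1-\gamma}s^\gamma$, and $s\le C\sqrt\ell\,2^{-b}$.

For positive parameters with $a_0\lambda_0\ge1$, let $\Lambda_R$ be $\mathbb Z^d\times\mathbb Z^d$ with the norm
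$$\|(k,k')\|_R^2=a_0^2(\|k\|^2+\|k'\|^2)+\lambda_0^2\|k-Rk'\|^2 .$$
For a sublattice $M$, write $\det_RM$ for its determinant in this norm and $H(M)\ge1$ for its Euclidean determinant. Call $M$ *isotropic* if the form
$$\beta\big((k,k'),(l,l')\big)=\langle k,l\rangle-\langle k',l'\rangle$$
vanishes on $M\times M$. Its rank is then at most $d$. Let $\mathcal I_r$ be the set of primitive isotropic sublattices of rank $r$.

### B.1 Large mass comes from an isotropic sublattice

The isotropy step below is a slope argument from the theory of semistable lattices (Grayson, 1984).

**Lemma B.2.** *Let $u\ge10(\log(2d)+2)$. For every $R$, either $\rho(2u\Lambda_R)\le1+e^{-3\pi u^2}$, or some $M\in\mathcal I_r$ with $1\le r\le d$ satisfies*
$$\det\nolimits_RM<1,\qquad \rho(2u\Lambda_R)\le3u^r/\det\nolimits_RM .$$

*Proof.* Choose a sublattice $M$ of minimal determinant, and among these one of minimal rank $r$. It is primitive.

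If $r=0$, Theorem 2.1 gives $\rho(u\Lambda_R)\le3/2$. Every nonzero vector has norm at least one, so replacing $u$ by $2u$ multiplies each nonzero term by at most $e^{-3\pi u^2}$. This gives the first alternative.

Let $r\ge1$. By minimality and (2), all sublattices of $\Lambda_R/M$ have determinant at least one, and all nonzero quotients of $M$ have determinant less than one. Primitive sublattices of $M^*$ are the duals of these quotients. Hence every nonzero sublattice of $M^*$ has determinant greater than one. Theorem 2.1 and (2) give
$$\rho(2u\Lambda_R)\le\tfrac32\rho(uM)\le\tfrac32\rho(u^{-1}M)=\frac{3u^r\rho(uM^*)}{2\det_RM}\le\frac{3u^r}{\det_RM}.$$

It remains to prove isotropy. For $x=(k,k')$ put $x^\pm=k\pm Rk'$. Then
$$2\beta(x,y)=\langle x^+,y^-\rangle+\langle x^-,y^+\rangle,\qquad \|x\|_R^2\ge\tfrac12a_0^2\|x^+\|^2+\lambda_0^2\|x^-\|^2 .$$
Since $a_0\lambda_0\ge1$, Cauchy-Schwarz gives $|\beta(x,y)|\le\|x\|_R\|y\|_R$. The form is integer-valued, so $x\mapsto\beta(x,\cdot)$ is a contraction from $M$ into $M^*$.

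If its image were nonzero, it would have determinant greater than one. It would also be the image of a nonzero quotient of $M$ under an injective contraction, and so have determinant less than one. The map is therefore zero. $\square$

### B.2 Counting isotropic sublattices

In fixed dimension, the convergence exponent below follows from the theory of rational points on flag varieties (Franke et al., 1989). We need its dependence on the dimension.

**Lemma B.3.** *For $1\le r\le d$, $0<\eta\le1$ and $q\ge2d-r-1+\eta$,*
$$\sum_{M\in\mathcal I_r}H(M)^{-q}\le C^{rd}\eta^{-2r}.$$

*Proof.* We may take $q=2d-r-1+\eta$. The map $(k,k')\mapsto(x,y)=(k+k',k-k')$ sends $\operatorname{span}M$ to a rational subspace $V$ on which $\langle x,y\rangle$ vanishes. Moreover $H(V):=\det(V\cap\mathbb Z^{2d})\le2^{r/2}H(M)$. So it suffices to bound $\sum_VH(V)^{-q}$.

*Coordinates.* Call a set of $r$ coordinates admissible if it contains no pair $x_i,y_i$. Some admissible minor of a basis of $V$ is nonzero. To see this, choose $J$ so that $(x_i)_{i\in J}$ is a basis for the span of the functionals $x_i|_V$. A vector of $V$ with $x_J=0$ and $y_{J^c}=0$ has $x=0$. Isotropy then makes $y_J$ orthogonal to all of $\mathbb R^J$, so $y=0$. Thus $(x_J,y_{J^c})$ is injective on $V$.

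Choose an admissible minor of largest absolute value. There are at most $3^d$ admissible sets. After permuting indices and swapping pairs, we may assume the set is $x_1,\dots,x_r$. Then $V$ is the row space of $(I_r,X\mid T,X')$, where
$$T+T^\top+XX'^\top+X'X^\top=0. \tag{3}$$
Exchanging one coordinate shows that the entries of $X$ and $X'$, and the diagonal of $T$, lie in $[-1,1]$. Exchanging $x_i,x_j$ for $y_i,y_j$ gives $|T_{ii}T_{jj}-T_{ij}T_{ji}|\le1$. Hence $\min\{|T_{ij}|,|T_{ji}|\}\le\sqrt2$.

Let $\Gamma$ be the lattice of row vectors $v\in\mathbb Z^r$ for which $vX$, $vX'$ and $vT$ are integral. It is the projection of $V\cap\mathbb Z^{2d}$ to the first $r$ coordinates. Therefore $H(V)\ge\nu:=[\mathbb Z^r:\Gamma]$.

*Case $r<d$.* The Hermite basis of $\Gamma$ has the form $v_i=(v_{i1},\dots,v_{i,i-1},h_i,0,\dots,0)$, with $0\le v_{ij}<h_j$ and $\nu=\prod h_i$. For given $h_1,\dots,h_r$, there are $\prod h_i^{r-i}$ such bases. Fix one.

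At step $i$, suppose the first $i-1$ rows of $X,X'$ and the leading $(i-1)\times(i-1)$ block of $T$ are known. Consider the integers
$$\xi=v_iX,\qquad \xi'=v_iX',\qquad c_j=(v_iT)_j\quad(j<i).$$
There are $2(d-r)+i-1$ of them. Isotropy and the integrality of $(v_iT)_i$ imply
$$\langle\xi,\xi'\rangle+\sum_{j<i}v_{ij}c_j\equiv0\pmod{h_i}.$$
A congruence $xy\equiv c\pmod h$ has at most $\sum_{x\bmod h}\gcd(x,h)\le h\operatorname{div}(h)$ solutions, where $\operatorname{div}$ counts divisors. Applying this to $(\xi_1,\xi'_1)$ leaves at most $\operatorname{div}(h_i)h_i^{2(d-r)+i-2}$ choices of residues modulo $h_i$.

These residues determine row $i$ of $X,X'$ and the entries $T_{ij}$, $j<i$, modulo one. Each entry of $X,X'$ then has at most three values. Once these are chosen, (3) fixes $T_{ii}$ and each sum $T_{ij}+T_{ji}$. Each such pair has at most six values, since one member lies in $[-\sqrt2,\sqrt2]$.

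Multiplying the counts gives at most $C^{rd}\prod_i\operatorname{div}(h_i)h_i^{2d-r-2}$ subspaces for given $h_1,\dots,h_r$. Summing with weight $\nu^{-q}$ gives $C^{rd}\zeta(1+\eta)^{2r}$, and $\zeta(1+\eta)\le2/\eta$.

*Case $r=d$.* Now $T$ is skew-symmetric with entries in $[-1,1]$, so each class modulo one has at most $3^{d^2}$ representatives. The normal form for integer alternating matrices gives a basis $p_1,\dots,p_d$ of $\mathbb Z^d$ with
$$T=\sum_{i\le d/2}\frac{c_i}{n_i}\,p_{2i-1}\wedge p_{2i},\qquad \gcd(c_i,n_i)=1,$$
where $p\wedge p'=pp'^\top-p'p^\top$. Consequently $\nu=\prod n_i^2$.

Modulo one, a summand with denominator $n$ is $(p\wedge p')/n$ for a linearly independent pair in $(\mathbb Z/n)^d$. The group $SL_2(\mathbb Z/n)$ acts freely on these pairs, preserves the wedge, and has at least $n^3/2$ elements. So there are at most $2n^{2d-3}$ such summands. The total sum is at most $C^{d^2}(2\zeta(1+2\eta))^{d/2}$. $\square$

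### B.3 Averaging over the rotation

**Lemma B.4.** *Let $M\in\mathcal I_r$, $q\ge2d-r-1$, $\varepsilon=a_0/\lambda_0$ and $D_r=r(2d-r-1)/2$. For Haar-distributed $R$,*
$$\mathbb E\,(\det\nolimits_RM)^{-q}\le H(M)^{-q}a_0^{-rq}(5\varepsilon)^{D_r}.$$

*Proof.* By isotropy, a Euclidean orthonormal basis of $\operatorname{span}M$ has the form $2^{-1/2}\binom U{U'}$, where $U$ and $U'$ have orthonormal columns. Put $\Delta=U-RU'$ and $\omega=\sqrt2\varepsilon$. Then
$$\det\nolimits_RM=H(M)\,a_0^r\det(I+\Delta^\top\Delta/\omega^2)^{1/2}.$$

Let $q_0=d$ if $r<d$, and $q_0=d-1$ if $r=d$. Thus $q\ge q_0$. For an independent standard Gaussian $r\times q_0$ matrix $\Xi$,
$$\det(I+\Delta^\top\Delta/\omega^2)^{-q/2}\le\mathbb E_\Xi\, e^{-\|\Delta\Xi\|_F^2/(2\omega^2)} .$$
In both cases, the singular values $g_1\ge\dots\ge g_n$ of $\Xi$ are those of an $n\times d$ Gaussian matrix, where $n=\min\{r,d-1\}$. Given $\Xi$, its SVD yields $\|\Delta\Xi\|_F^2=\sum_jg_j^2\|z_j-v_j\|^2$, with fixed vectors $z_j$ and a uniform orthonormal frame $(v_j)$.

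Given $v_1,\dots,v_{j-1}$, the vector $v_j$ is uniform on a unit sphere $S^k$ with $k=d-j$. Let $z$ be a point of this sphere nearest to $z_j$, and let $\varphi$ be the angle between $v_j$ and $z$. Then $\|z_j-v_j\|\ge\|z-v_j\|/2\ge\varphi/\pi$. Polar coordinates and $\sin\varphi\le\varphi$ give
$$\mathbb E_{v_j}e^{-g_j^2\|z_j-v_j\|^2/(2\omega^2)}\le\frac{(2\pi)^{k/2}}{|S^k|}\Big(\frac{\pi\omega}{g_j}\Big)^k. \tag{4}$$
These bounds do not depend on the earlier vectors, so they multiply.

Let $\chi_1,\dots,\chi_n$ be the Gram-Schmidt lengths of the rows of the $n\times d$ Gaussian matrix. They are independent, and $\chi_j$ is chi-distributed with $d-j+1$ degrees of freedom. We have $g_1\cdots g_j\ge\chi_1\cdots\chi_j$ for every $j$. As the exponents $d-j$ decrease, this implies $\prod g_j^{d-j}\ge\prod\chi_j^{d-j}$.

For $k=d-j$, polar coordinates give $\mathbb E\chi_j^{-k}=\frac12|S^k|(2\pi)^{-k/2}$. The product of the bounds (4) therefore has expectation at most $(\pi\omega)^{\sum_{j\le n}(d-j)}\le(5\varepsilon)^{D_r}$. $\square$

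### B.4 Proof of Proposition B.1

By appending independent Gaussian columns, we may assume $m\ge d-1$. This changes neither $N$ nor $\gamma$. Now $\tau=(d-1)/(2m)$ and $N\le2m$. For a large absolute constant $C_1$, set
$$u=10(\log(2bN)+2),\quad B=C_1ub^3,\quad \lambda_0=\frac{\lambda}{2u},\quad a_0=B^\gamma\lambda_0^{1-\gamma},\quad a=2ua_0 .$$
Call $R$ *good* if each entry of $R^\top Y$ has magnitude at most $(3\kappa+\lambda)t$ and is within $at$ of an integer. Since $at=t(2uB)^\gamma\lambda^{1-\gamma}\le C\ell^{11}\lambda^{1-\gamma}$, it suffices to find a good rotation.

If $a_0>1$, the distance condition is automatic. By (1), a Haar rotation then fails with probability at most $4N^2e^{-\pi t^2}\le1/(bN)$.

So assume $a_0\le1$. Then
$$\lambda_0\ge1,\qquad a_0\lambda_0\ge1,\qquad \varepsilon:=a_0/\lambda_0\le1,\qquad a_0=B\varepsilon^\tau .$$

*A weighted volume.* Define
$$P(y)=\sum_{n\in\mathbb Z}a^{-1}e^{-\pi(y-n)^2/a^2}=\sum_{k\in\mathbb Z}e^{-\pi a^2k^2}e^{2\pi iky}.$$
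Let $F_R=\prod_{i,j}P((R^\top Y)_{ij})$ and $f=\mathbb E_RF_R$, where $R$ is Haar. We expand $f-1$ in its absolutely convergent Fourier series, integrate its square over $G$, and bound the phases involving $Y_0$ by one. This gives
$$\mathbb E(f-1)^2\le\mathbb E_R\sum_{K,K'\in\mathbb Z^{d\times m}\setminus\{0\}}e^{-\pi a^2(\|K\|_F^2+\|K'\|_F^2)-\pi\lambda^2\|K-RK'\|_F^2}\le\mathbb E_R\,\rho(2u\Lambda_R)^m-1. \tag{5}$$

*Bounding the second moment.* The first alternative of Lemma B.2 contributes at most $(1+e^{-3\pi u^2})^m-1\le1/(16bN)$ to (5).

For the second alternative at rank $r$, put $n_r=\max\{m,2d-r-1\}$ and $q=n_r+1/b$. Since $\det_RM<1$, we may replace the exponent $-m$ of the determinant by $-q$. Summing over $M\in\mathcal I_r$ with Lemmas B.3 and B.4 bounds the contribution by
$$(3u)^{rm}\,C^{rd}b^{2r}\,a_0^{-r/b}\,a_0^{-rn_r}\varepsilon^{D_r}.$$

We have $D_r\ge\tau rn_r$, because $(2d-r-1)/2\ge(d-1)/2=\tau m$ and $\tau\le1/2$. Hence
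$$a_0^{-rn_r}\varepsilon^{D_r}\le(\varepsilon^\tau/a_0)^{rn_r}\le B^{-rm}.$$
Also $a_0^{-1/b}\le\lambda_0^{1/b}\le2$ and $d\le2m$. The contribution is thus at most $(Cub^2/B)^{rm}\le(64b)^{-rm}$ when $C_1$ is large. Its sum over $r$ is at most $1/(16bN)$. Chebyshev's inequality now gives
$$\mathbb P(f\le1/2)\le1/(2bN). \tag{6}$$

*Discarding bad rotations.* For fixed $R$, the entries of $R^\top Y$ are independent. An entry $y$ with mean $\mu$ has density $\lambda^{-1}e^{-\pi(y-\mu)^2/\lambda^2}$. Its density modulo one is at most $\vartheta=\sum_ke^{-\pi\lambda^2k^2}$, and $\vartheta^{md}\le2$ because $\lambda\ge2u$.

The function $P$ has integral one on every unit interval. Therefore $\mathbb EP(y)\le\vartheta$, and
$$\mathbb E[P(y);\operatorname{dist}(y,\mathbb Z)>at]\le2\vartheta e^{-\pi t^2},$$
$$\mathbb E[P(y);|y-\mu|>\lambda t]\le\frac2\lambda\sum_{n\ge0}e^{-\pi(t+n/\lambda)^2}\le3e^{-\pi t^2}.$$
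By (1), also $\mathbb P_R(|\mu|>3\kappa t)\le2e^{-\pi t^2}$. A union bound over the entries shows that $f_{\rm bad}=\mathbb E_R[F_R;R\text{ is not good}]$ satisfies
$$\mathbb Ef_{\rm bad}\le14N^2e^{-\pi t^2}\le1/(4bN).$$
By Markov's inequality and (6), $f>1/2>f_{\rm bad}$ with probability at least $1-1/(bN)$. On this event a good rotation exists. $\square$

## C. Proof of Proposition 4.3

*Proof of (a) and (b).* Put $n=md$. With probability at least $1-e^{-n}$, $\|W\|_F\le4\sqrt n$. On this event, an error of at most $\varepsilon\le1$ requires a quantized matrix of norm at most $5\sqrt n$.

These matrices have an $\varepsilon\sqrt n$-net of size $2^{bn}(C/\varepsilon)^p$. Here $p=0$ for a static scale. For columnwise scales and shifts $p=2m$, since each integer matrix then determines a subspace of dimension at most $2m$.

The allowed rotations have an $\varepsilon$-net in operator norm of size $4^n(C/\varepsilon)^D$, with $D=0$ in (a) and $D=d(d-1)/2$ in (b). For the latter, the exponential map is 1-Lipschitz from the skew-symmetric matrices of norm at most $\pi$ onto $SO(d)$.

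Thus $W$ is within $7\varepsilon\sqrt n$ of a product of two net points. Each ball of this radius has probability at most $(C\varepsilon/\sigma)^n$. Their union has probability at most
$$\big(C2^b\varepsilon^{1-(D+p)/n}/\sigma\big)^n .$$
This is at most $e^{-n}$ when $\varepsilon^{1-(D+p)/n}=c\sigma2^{-b}$, which proves all four bounds.

*Proof of (c).* Let $w$ be the first column of $W$. By Markov's inequality, $\|w\|^2\le2bd$ with probability at least $1-1/b$.

The density of $w_1^2+w_2^2$ is at most $1/(2\sigma^2)$, and so is that of $\|w\|^2$. Put $h=\sigma^2s^2/(3b^2d)$. At most $3bd/s^2$ multiples of $s^2$ lie within $h$ of $[0,2bd]$. With probability at least $1-2/b$, we therefore have both $\|w\|^2\le2bd$ and $\operatorname{dist}(\|w\|^2,s^2\mathbb Z)>h$.

For every rotation, $\|Q_s(R^\top w)\|^2\in s^2\mathbb Z$. If the error in this column has norm $\delta\le1$, then $h\le\delta(2\|w\|+1)\le4\delta\sqrt{bd}$. Dividing by $\sqrt{md}$ proves the claim, which is immediate if $\delta>1$. $\square$

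## D. Proof of Theorem 4.4

*Proof.* Let $k=\lceil C_2t^2m/(\sigma^2d)\rceil$ for a large absolute constant $C_2$.

If $bk>d/2$, then $\sqrt m/d\ge c\sigma/(t\sqrt b)$. By (1), a Haar rotation makes all entries at most $6t$ in magnitude with probability at least $1-1/(bN)$. Its error is then at most $3t/L$, which satisfies the claim. So assume $bk\le d/2$. In particular $d\ge C_2t^2$ and $d-k\ge3d/4$.

*Fixing the scales.* Write $\sigma G=\sigma'(G_1+G_2)$, with $\sigma'=\sigma/\sqrt2$ and independent standard Gaussian matrices $G_1,G_2$. Split the columns into $k$ groups of sizes $n_g\in[m/(2k),2m/k]$. Let the columns of $J\in\mathbb R^{m\times k}$ be the normalized indicators of the groups.

Take the QR decomposition $G_1J=US$ with positive diagonal. Then $U$ is a uniform frame, $S_{gg}$ is chi-distributed with $d-g+1$ degrees of freedom, and the entries above the diagonal are standard Gaussian. Moreover,
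$$U^\top W=\sigma'SJ^\top+U^\top W_0+\sigma'U^\top\big(G_1(I-JJ^\top)+G_2\big),$$
and the last bracket is independent of $U$.

By (1) and Gaussian norm concentration, the following hold except with probability $1/(2bN)$:

- Every $S_{gg}$ lies in $[\sqrt d/2,2\sqrt d]$. So in each column of group $g$, row $g$ receives a term $\sigma'S_{gg}/\sqrt{n_g}\in[25t,Ct]$.
- All other terms contribute at most $9t$ in total to the magnitude of each entry.

Hence $s_j:=\|U^\top w_j\|_\infty/L$ lies in $[16t/L,Ct/L]$ for every column $w_j$.

*Aligning the other rows.* Condition on $G_1$ and $U^\top G_2$, and let $U_\perp$ be an orthonormal complement of $U$. The scales are now fixed, while $U_\perp^\top G_2$ is still standard Gaussian. Put $Y=U_\perp^\top W\operatorname{Diag}(s_j^{-1})$.

The remaining noise in column $j$ has standard deviation $\sigma'/s_j$. Split it into a part of standard deviation $\sigma'/s_{\max}$ and an independent remainder, and condition on the remainder. Except with probability $1/(2bN)$, all the standard Gaussian columns in $G_1$ and in the remainder have norm at most $2\sqrt d$. Then $Y$ has the form required by Proposition B.1 in dimension $d-k$, with
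$$\kappa=4.5/s_{\min},\qquad \lambda=\sqrt\pi\,\sigma/s_{\max},\qquad (3\kappa+\lambda)t<L .$$

Let $R'$ be the rotation that the proposition supplies with probability at least $1-1/(bN)$, and set $R=(U,\,U_\perp R')$. Each column of $R^\top W$ attains its maximum magnitude in the first $k$ rows. Thus $Q_{\rm dyn}$ uses exactly the scales $s_j$.

The exponent $\gamma'$ for the shape $(d-k)\times m$ satisfies $\gamma-\gamma'\le2k/m\le1/b$. Each error in the last $d-k$ rows is therefore at most
$$C\ell^{11}s_{\max}\lambda^{1-\gamma'}\le C\ell^{12}\sigma^{-1}2^{-\gamma b}.$$
The first $k$ rows contribute at most $s_{\max}\sqrt{k/d}\le Ct^2\sigma^{-1}2^{-b}\sqrt m/d$ to $\mathcal E_{Q_{\rm dyn}}$. Adding the two bounds proves the theorem. $\square$
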